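# Matching Upper and Lower Generalization Bounds for Gradient Descent with Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with noise injection evaluates every gradient at a Gaussian perturbation of the current iterate. For $\gamma$-strongly convex, subgaussian losses, the entropy flow method of Dupuis, Haddouche, Deligiannidis and Simsekli gives a generalization bound of order $\sqrt{\Lambda/(\eta\gamma n)}$. Here $n$ is the sample size, $\eta$ is the step size, and $\Lambda$ is an average of squared gradient norms and Laplacians along the trajectory. We determine how far this bound can be improved. For every $\eta<1/\gamma$ and $\Lambda\gtrsim\log n$, the worst-case error is of order exactly $\sqrt{\Lambda/n}$. The upper bound holds at every iterate and for every batch size, and it involves no Lipschitz or smoothness constant. It rests on an entropy inequality for one noisy gradient step that does not depend on the objective.

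Two further constructions show what the improvement requires. First, the iterate can carry order $\Lambda/(\eta\gamma)$ nats about the data, so no choice of prior removes the step size from the KL divergence. Second, any bound that ignores the Laplacian must deteriorate like $(\eta\gamma)^{-1/2}$, up to a logarithm.

## 1 Introduction

Let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss and let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ be a dataset. The population risk, the empirical risk and the generalization error are
$$\mathcal R(w)=\mathbb E_{Z\sim\mu_z}[\ell(w,Z)],\qquad \widehat{\mathcal R}_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad G_S=\mathcal R-\widehat{\mathcal R}_S .$$
We study $G_S(X_k)$ for gradient descent with noise injection,
$$X_{k+1}=X_k-\eta\nabla\widehat{\mathcal R}_S(X_k+\sigma\xi_k),\qquad \xi_k\overset{\text{iid}}{\sim}\mathcal N(0,I).\tag{1}$$
This recursion is known as randomized smoothing (Duchi et al., 2012) and, after a change of variables, as anticorrelated noise injection (Orvieto et al., 2022).

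**The entropy flow bound.** Dupuis et al. (2025) analyze Markov algorithms by running them on a unit-rate Poisson clock $(N_t)$ and differentiating a KL divergence in time. Their Section 5.3 treats (1) for smooth, $\gamma$-strongly convex, $\Sigma^2$-subgaussian losses with $\eta\gamma<1$. Let $\widehat L=\gamma^{-1}\widehat{\mathcal R}_S-\|\cdot\|^2/2$, and let $\bar\rho_t$ be the law of $X_{N_t}+\sigma\xi_{N_t}$ given $S$. They show that, with probability at least $1-\zeta$,
$$\mathbb E[G_S(X_{N_T})\mid S]\le\frac{2\Sigma}{\sqrt n}\left\{\int_0^Te^{-\eta\gamma(T-t)}\,\mathbb E_{\bar\rho_t}\Big[2\Delta\widehat L+\frac{\|\nabla\widehat L\|^2}{\sigma^2}\Big]dt+K_T+\log\frac3\zeta\right\}^{1/2},\tag{2}$$
where $K_T$ accounts for the initialization.

The algorithm needs about $1/(\eta\gamma)$ steps to make progress. By then the weights in (2) have total mass of order $1/(\eta\gamma)$, so the bound diverges as $\eta\to0$. We ask whether this divergence is real, and whether the Laplacian is needed at all.

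**Other generalization bounds.** Stability arguments give fast rates for strongly convex losses (Bousquet and Elisseeff, 2002; Hardt et al., 2016). They use a Lipschitz constant. For gradient methods they also need a step size below the inverse smoothness, or else pay a term that does not vanish with $n$ (Bassily et al., 2020). Orvieto et al. (2022) relate noise injection to PAC-Bayes through a Taylor approximation. Zhang et al. (2024) prove a bound involving the radius of the hypothesis space and the largest Hessian trace on it, for losses with Lipschitz Hessian. Neu et al. (2021) and Wang and Mao (2022) add virtual noise to the iterates and pay a sensitivity term, a device that we also use. Their information terms accumulate over time. The time-uniform bounds of Harel et al. (2025) require knowledge of a stationary distribution.

**Lower bounds.** Convex losses built from maxima can make empirical risk minimization and gradient descent overfit (Feldman, 2016; Amir et al., 2021; Burla and Livni, 2026). Information-theoretic bounds can also be loose in convex problems (Haghifam et al., 2023; Livni, 2023). We know of no lower bound for (1) in terms of the quantities appearing in (2).

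### 1.1 Contributions

Informally, let $\Lambda$ be $\eta\gamma$ times the integral in (2). This is a weighted *average* of the integrand, and (2) has order $\Sigma\sqrt{\Lambda/(\eta\gamma n)}$.

1. **The optimal rate is $\Sigma\sqrt{\Lambda/n}$.** We prove an upper bound of this order (Theorem 3) and a matching lower bound for every step size (Theorem 5 and Corollary 6). The main step shows that the iterate stays within $\Lambda$ nats of a Gaussian centered on a proximal path (Theorem 2).
2. **A better KL estimate cannot give this rate.** The iterate can carry order $\Lambda/(\eta\gamma)$ nats about $S$. If the loss used for evaluation may differ from the training loss, then (2) is optimal up to a constant (Theorem 7).
3. **The Laplacian and the factor $1/(\eta\gamma)$ cannot both be removed.** Over $O(1/(\eta\gamma))$ steps, the Laplacian can be deleted from (2), even without convexity (Proposition 4). The resulting bound is optimal up to a logarithm, already for strongly convex losses (Theorem 8).

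**Organization of the paper.** Section 2 collects standard tools. Section 3 presents the upper bounds and Section 4 the lower bounds. The longer proofs are in the appendix.

**Notation.** We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm W_2$ for the Wasserstein distance. The standard Gaussian density is $\varphi$, and $\mathcal N_r=\mathcal N(0,r^2I)$. We identify a measure with its Lebesgue density. The letter $C$ denotes absolute constants.

## 2 Technical Background

### 2.1 Entropy and optimal transport

We use three classical facts.

**(F1)** Let $\rho$ and $\pi$ be densities with finite second moments. Some gradient $V$ of a convex function pushes $\rho$ to $\pi$. On a Borel set $\Omega$ of full $\rho$-measure, $V$ is approximately differentiable with symmetric derivative $A\succeq0$, and $\rho(x)=\pi(V(x))\det A(x)$ (Brenier, 1991; McCann, 1997).

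**(F2)** If $F$ is injective and approximately differentiable on a Borel set $E\subset\mathbb R^m$, then $\int_E(\tilde p\circ F)\,|\det\nabla F|\le1$ for every probability density $\tilde p$ on $\mathbb R^m$. This follows from the area formula (Ambrosio et al., 2008, Section 5.5).

**(F3)** We have $\mathrm W_2^2(\rho,\mathcal N(m,vI))\le2v\,\mathrm{KL}(\rho\|\mathcal N(m,vI))$ (Talagrand, 1996). Joint convexity of the KL divergence also gives $\mathrm{KL}(\mu*\mathcal N_r\|\nu*\mathcal N_r)\le \mathrm W_2^2(\mu,\nu)/(2r^2)$.

### 2.2 PAC-Bayesian bounds

The loss is $\Sigma^2$-subgaussian if $\mathbb E\,e^{t(\ell(w,Z)-\mathcal R(w))}\le e^{t^2\Sigma^2/2}$ for all $w$ and all $t\in\mathbb R$. A centered $v$-subgaussian variable $Y$ satisfies $\mathbb E\,e^{Y^2/(4v)}\le\sqrt2$. For a data-independent prior $\nu$, define
$$\Gamma_\nu=\log\int e^{nG_S^2/(4\Sigma^2)}\,d\nu\ \ge0.$$
Fubini's theorem and the Donsker–Varadhan formula give
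$$\mathbb E\,e^{\Gamma_\nu}\le\sqrt2,\qquad \int G_S^2\,d\rho\le\frac{4\Sigma^2}{n}\big(\mathrm{KL}(\rho\|\nu)+\Gamma_\nu\big)\quad\text{for all }\rho.\tag{3}$$
For a loss with values in $[0,1]$, the expected generalization error of any output $W$ is at most $\sqrt{I(S;W)/(2n)}$ (Xu and Raginsky, 2017).

## 3 Entropy Flow and Generalization without the Step-Size Factor

### 3.1 Main assumptions and notation

Set
$$a=\eta\gamma,\qquad s^2=\frac{\sigma^2a}{2-a},\qquad \pi=\mathcal N(0,s^2I).$$
The measure $\pi$ is the prior behind (2).

**Assumption 1.** The loss is measurable and $\Sigma^2$-subgaussian. For some $\beta<\infty$ and all $z$, we have $\ell(\cdot,z)\in\mathcal C^2$ and $\gamma I\preceq\nabla^2\ell(\cdot,z)\preceq\beta I$. Moreover, $a\in(0,1)$, and $X_0\sim\mu_0$ is independent of $S$, with $K_0=\mathrm{KL}(\mu_0\|\pi)<\infty$.

We assume no relation between $\eta$ and $\beta$, so the gradient step need not be a contraction.

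Our upper bounds allow minibatches. In (1), $\widehat{\mathcal R}_S$ may be replaced by the average loss over a batch $B_k$. The batches are independent, uniformly distributed subsets of $\{1,\dots,n\}$ of a fixed size, and $\widehat L_{B}$ denotes the corresponding version of $\widehat L$. Write $Q_k=X_k+\sigma\xi_k$ for the query point and $g_k=\nabla\widehat L_{B_k}(Q_k)$. The algorithm becomes
$$X_{k+1}=(1-a)X_k-a\sigma\xi_k-ag_k.\tag{4}$$
Let $\rho_k$ be the law of $X_k$ given $S$, and define
$$\kappa_k=\sigma^{-2}\,\mathbb E[\|g_k\|^2\mid S],\qquad D_k=\mathbb E[\Delta\widehat L(Q_k)\mid S]\ge0,$$
$$\Lambda_0=K_0,\qquad \Lambda_{k+1}=(1-a)\Lambda_k+a(\kappa_k+2D_k).$$

Throughout, $N$ is either a fixed integer or an independent Poisson time $N_T$. In the Poisson case, differentiating in $T$ gives
$$\mathbb E[\Lambda_{N_T}\mid S]=e^{-aT}K_0+a\int_0^Te^{-a(T-t)}\,\mathbb E[\kappa_{N_t}+2D_{N_t}\mid S]\,dt.$$
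For full batches, this is the complexity term of (2) with the integral multiplied by $a$. All Poisson averages are finite, because the second moment of $X_k$ grows at most exponentially in $k$.

**Normalization.** Suppose $\ell$ is a loss for the parameters $(\gamma,\sigma,\eta)=(1,1,a)$. Then $\gamma\sigma^2\ell(w/\sigma,z)$ is a loss for $(\gamma,\sigma,a/\gamma)$. The iterates are multiplied by $\sigma$, while $\kappa_k$, $D_k$ and $G_S(X_k)/\Sigma$ are unchanged. We therefore take $\gamma=\sigma=1$ in all proofs. In that case $a/2\le s^2\le a$.

### 3.2 The entropy flow around a proximal path

The proof of (2) compares the transition laws of (4) and of the prior chain from a common starting point. This costs about $\kappa_k+2D_k$ per step. However, the iterate is already spread over a scale of about $\sigma\sqrt a$, whereas the prior chain adds noise of scale $\sigma a$ in one step. The next lemma uses this spread to reduce the cost by a factor $a$.

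**Lemma 1 (Entropy of a noisy gradient step).** *Let $\Psi\in\mathcal C^2(\mathbb R^d)$ have a bounded Hessian with $\nabla^2\Psi\succeq I$. Let $X$ have finite second moment and finite entropy, and let $\xi\sim\mathcal N(0,I)$ be independent of $X$. Then $X_+=X-a\nabla\Psi(X+\sigma\xi)$ has finite second moment and finite entropy. For every $m\in\mathbb R^d$,*
$$h(X_+)\ge(1-a)h(X)+a\,h(\pi)-a(1-a)\,\frac{\mathbb E\|X-m\|^2-ds^2}{2s^2}.$$

The right-hand side does not depend on $\Psi$. Equality holds for $\Psi=\|\cdot\|^2/2$, $X\sim\pi$ and $m=0$.

The proof, in Appendix A.1, is inspired by transport proofs of the entropy power inequality (Rioul, 2017; Courtade et al., 2018). The difficulty here is that the increment depends on $X$, and $x\mapsto x-a\nabla\Psi(x+\sigma\xi)$ need not be injective.

Let $\widehat L_\sigma=\widehat L*\mathcal N_\sigma$, which is convex. We define the *proximal path* by $m_0=0$ and
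$$p_k=\operatorname*{argmin}_p\Big\{\frac a{1-a}\widehat L_\sigma(p)+\frac12\|p-m_k\|^2\Big\},\qquad m_{k+1}=(1-a)p_k.\tag{5}$$

**Theorem 2 (Entropy flow).** *Under Assumption 1, for all $S$ and $k$,*
$$\mathrm{KL}\big(\rho_k\,\|\,\mathcal N(m_k,s^2I)\big)\le\Lambda_k .$$

*Proof.* We condition on $S$. Put $u_k=\nabla\widehat L_\sigma(p_k)$, so that $p_k=m_k-\frac a{1-a}u_k$. Then $Z_k=X_k-m_k$ satisfies
$$Z_{k+1}=(1-a)Z_k-a\xi_k-a(g_k-u_k).$$
Gaussian integration by parts gives $\mathbb E\langle\xi_k,g_k\rangle=D_k$. Hence
$$\mathbb E\|Z_{k+1}\|^2=(1-a)^2\mathbb E\|Z_k\|^2+a^2(d+2D_k)+a^2\mathbb E\|g_k-u_k\|^2-2a(1-a)\mathbb E\langle Z_k,g_k-u_k\rangle .$$
Since $\mathbb E[g_k\mid X_k]=\nabla\widehat L_\sigma(X_k)$, convexity gives $\mathbb E\langle X_k-p_k,g_k-u_k\rangle\ge0$. Also $Z_k=X_k-p_k-\frac a{1-a}u_k$. The last two terms above therefore sum to at most
$$a^2\,\mathbb E\big[\|g_k-u_k\|^2+2\langle u_k,g_k-u_k\rangle\big]=a^2(\kappa_k-\|u_k\|^2)\le a^2\kappa_k .$$
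Let $M_k=(\mathbb E\|Z_k\|^2-ds^2)/(2s^2)$. Using $s^2=(1-a)^2s^2+a^2$ and $2s^2\ge a$, we obtain
$$M_{k+1}\le(1-a)^2M_k+a(\kappa_k+2D_k).$$
Next apply Lemma 1 to each possible batch. By concavity of the entropy,
$$h(\pi)-h(\rho_{k+1})\le(1-a)\big(h(\pi)-h(\rho_k)\big)+a(1-a)M_k .$$
The divergence in the statement equals $H_k=M_k+h(\pi)-h(\rho_k)$. Adding the last two inequalities gives $H_{k+1}\le(1-a)H_k+a(\kappa_k+2D_k)$. Finally, $H_0=K_0$. ∎

### 3.3 The generalization bound

The Gaussian in Theorem 2 is not a valid prior, because $m_k$ depends on $S$. As $a\to0$, its width $s$ becomes much smaller than the fluctuations of $m_k$. We hide these fluctuations with virtual noise, and control the resulting bias through convexity and the Laplacian.

**Theorem 3.** *Suppose Assumption 1 holds. Fix $N$ and $\zeta\in(0,1)$, and let $\lambda=\log(6/\zeta)$. With probability at least $1-\zeta$ over $S$,*
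$$\mathbb E[G_S(X_N)\mid S]\le\frac{2\Sigma}{\sqrt n}\Big\{\sqrt{\mathbb E[\Lambda_N\mid S]}+2\lambda^{1/4}\sqrt{\mathbb E[D_N\mid S]}+2\sqrt\lambda\Big\}.$$
*Moreover,*
$$\mathbb E\,G_S(X_N)\le8\Sigma\sqrt{\frac{\mathbb E[\Lambda_N+D_N]+1}{n}}.$$

The proof is in Appendix A.2. If $\kappa_k$ and $D_k$ stay bounded, the bound is uniform in both the time and the step size. It applies to the actual iterates as well as the Poissonized ones. Compared with (2), it also involves the Laplacian at the final time, and the confidence event depends on the choice of $N$.

### 3.4 Removing the Laplacian instead

**Proposition 4.** *Let $a\in(0,1)$, and let the loss be differentiable but not necessarily convex. Then*
$$\sqrt{\mathrm{KL}(\rho_k\|\pi)}\le\sqrt{K_0}+\sqrt a\sum_{j<k}\sqrt{\kappa_j}.$$

The proof is in Appendix A.3. Suppose the loss is $\Sigma^2$-subgaussian, $\mu_0=\pi$, $k\le2/a$, and $\mathbb E\kappa_j\le\kappa$ for all $j<k$. Then Proposition 4 and (3) give
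$$\mathbb E\,G_S(X_k)\le2\Sigma\sqrt{\frac{4\kappa/a+1}{n}}.\tag{6}$$
This has the form of (2) with the Laplacian deleted.

## 4 Lower Bounds

In this section, fix any $n\ge2$, $\gamma,\sigma>0$ and $a\in(0,1)$. Let $N$ be a fixed or Poisson time with $1/a\le\mathbb EN\le n/a$.

An *instance* is a loss and a data distribution, in any dimension, satisfying Assumption 1. We run (1) on it with full batches and $\mu_0=\pi$. Set
$$\kappa^*=\mathbb E_N\Big[\max_{j\le N}\mathbb E_S\,\kappa_j\Big],\qquad D^*=\mathbb E_N\Big[\max_{j\le N}\mathbb E_S\,D_j\Big].$$
Then $\mathbb E[\Lambda_N+D_N]\le\kappa^*+3D^*$. The three theorems below are proved in Appendix B.

### 4.1 The optimal rate

**Theorem 5.** *For every integer $d\ge C\log n$, there is an instance in $\mathbb R^d$ with*
$$\kappa^*\le d+1,\qquad D^*\le1,\qquad \mathbb E\,G_S(X_N)\ge\frac{\Sigma}{60}\sqrt{\frac dn}.$$

**Corollary 6.** *Let $\Lambda\ge C\log n$. Taking the supremum over all instances with $\mathbb E[\Lambda_N+D_N]\le\Lambda$, we have*
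$$\frac1{90}\sqrt{\frac\Lambda n}\ \le\ \sup\frac{\mathbb E\,G_S(X_N)}{\Sigma}\ \le\ 9\sqrt{\frac\Lambda n}.$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, apply Theorem 5 with $d=\lfloor\Lambda\rfloor-4\ge\Lambda/2$. ∎

In terms of this complexity measure, the rate in (2) can thus be improved by the factor $\sqrt{\eta\gamma}$ and by no more.

### 4.2 The information carried by the iterate

The bound (2) comes from a KL estimate, so it holds for any subgaussian evaluation loss, convex or not. In that generality it is sharp.

**Theorem 7.** *For every $\varepsilon\in[1/n,1]$, there is an instance with $\kappa^*+3D^*\le2an\varepsilon^2$ that has the following properties.*

1. *For some $\{0,1\}$-valued evaluation loss, the expected generalization error of $X_N$ is at least $\varepsilon/7$.*
2. *For every data-independent prior $\nu$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_N\mid S)\,\|\,\nu\big)\ge\frac{n\varepsilon^2}{25}\ge\frac{\mathbb E\Lambda_N}{50\,a}.$$

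For example, take $a=1/n$ and $\varepsilon=1$. The iterate carries at least $n/25$ nats about the data, so a PAC-Bayesian bound of the form (3), applied to its law, cannot tend to zero. Yet Theorem 3 bounds the generalization error of the training loss by $14\Sigma/\sqrt n$.

### 4.3 The Laplacian is necessary

**Theorem 8.** *For every $\varepsilon\in[1/n,1]$, there is an instance with*
$$\kappa^*\le C\varepsilon^2an\log(n/a),\qquad D^*\le C\varepsilon n\log(n/a),\qquad\mathbb E\,G_S(X_N)\ge\frac{\varepsilon\Sigma}{16}.$$

Here the same strongly convex loss is used for training and evaluation. The error is at least a constant times $\Sigma\sqrt{\kappa^*/(an\log(n/a))}$. Hence the main term of (6) is optimal up to the logarithm.

Now take $a=n^{-2}$ and $\varepsilon=1$. The gradient term $\kappa^*$ tends to zero and $D^*=O(n\log n)$, while the error stays above $\Sigma/16$. Theorem 3 shows that such an error requires $D^*\gtrsim n$. The amount of curvature needed for this overfitting is therefore $n$, up to a logarithm.

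The construction exploits the fact that, in high dimension, the iterates and the queries lie near different spheres. We make the loss depend strongly on the data near the iterates, and weakly near the queries. Convexity allows this only if there is curvature, and the Laplacian detects it.

## 5 Conclusion and Future Work

For strongly convex losses, the worst-case generalization error of noise injection is governed by the average of the integrand in (2). The additional factor $1/(\eta\gamma)$ correctly measures the information in the iterate. The training loss escapes this factor because of convexity and control of the Laplacian.

**Future work.** Two questions remain open. First, Corollary 6 treats the gradient and Laplacian terms together. When the gradient term is small, our results place the dependence on the Laplacian between $D^*/n$, up to a logarithm, and $\sqrt{D^*/n}$. Second, we do not know whether (6) holds at all times for strongly convex losses.

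## Appendix A. Omitted Proofs of Section 3

### A.1 Proof of Lemma 1

By translating $X$ and $\Psi$, we may assume $m=0$. Given $X$, the map $\xi\mapsto X_+$ is injective, and its Jacobian determinant has absolute value at least $a^d$. So $X_+$ has a bounded density $\rho_+$. Its second moment is finite because $\nabla\Psi$ is Lipschitz. Hence $h(X_+)$ is finite.

Let $\rho$ be the law of $X$, and take $V$, $A$ and $\Omega$ from (F1). Taking logarithms in the Jacobian equation gives
$$\mathbb E\log\det A(X)=h(\pi)-h(X).$$
On $\Omega\times\mathbb R^d$, define
$$F(x,y)=\big(x-a\nabla\Psi(y),\ (1-a)y+V(x)\big).$$

**Step 1: $F$ is injective.** Suppose $F(x,y)=F(x',y')$. Monotonicity of $V$ and strong convexity of $\Psi$ give
$$0\le\langle V(x)-V(x'),x-x'\rangle=-a(1-a)\langle y-y',\nabla\Psi(y)-\nabla\Psi(y')\rangle\le-a(1-a)\|y-y'\|^2.$$
Thus $y=y'$, and then $x=x'$.

**Step 2: the Jacobian.** Write $H=\nabla^2\Psi(y)\succeq I$. Then
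$$\det\nabla F=\det\begin{pmatrix}I&-aH\\A&(1-a)I\end{pmatrix}=\det\big((1-a)I+aA^{1/2}HA^{1/2}\big)\ge\det\big((1-a)I+aA\big)\ge(\det A)^a.$$

**Step 3: the entropy.** The pair $(X,X+\xi)$ has density $\rho(x)\varphi(y-x)$. Its image under $F$ is $(X_+,W)$, where
$$W=(1-a)\xi+(1-a)X+V(X).$$
Apply (F2) with $\tilde p=\rho_+\otimes\varphi$, and then Jensen's inequality. This gives
$$\mathbb E\log\frac{\rho_+(X_+)\,\varphi(W)\,(\det A(X))^a}{\rho(X)\,\varphi(\xi)}\le0.$$
The logarithm of each factor is integrable, so
$$h(X_+)\ge(1-a)h(X)+a\,h(\pi)-\tfrac12\big(\mathbb E\|W\|^2-d\big).$$
By convexity, $\|(1-a)X+V(X)\|^2\le(2-a)\big((1-a)\|X\|^2+\|V(X)\|^2\big)$. Since $\mathbb E\|V(X)\|^2=ds^2$ and $2-a=a/s^2$, we obtain
$$\mathbb E\|W\|^2-d\le a(1-a)\,\frac{\mathbb E\|X\|^2-ds^2}{s^2}.\qquad∎$$

### A.2 Proof of Theorem 3

First fix an integer $k$. Let $r_i=\Sigma/(i\sqrt n)$ for $i\ge1$.

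**Step 1: the prior.** Let $L=\mathcal R-\|\cdot\|^2/2$. This function is convex and has at most quadratic growth, and $G_S=L-\widehat L$. Define $\bar m_j$ and $\bar p_j$ by (5) with $L$ in place of $\widehat L$. They do not depend on $S$. Set
$$\nu'=(1-a)^k\pi+\sum_{j<k}a(1-a)^{k-1-j}\,\mathcal N(\bar p_j,I),$$
$$\nu=\frac14\nu'+\frac14\,\pi*\mathcal N_1+\sum_{i\ge1}\frac1{2i(i+1)}\,\mathcal N\big(\bar m_k,(s^2+r_i^2)I\big).$$
Put $\lambda_k=\Gamma_\nu+\log4$. Then $\lambda_k\ge1$ and $\mathbb E\,e^{\lambda_k}\le6$. If $\tilde\nu$ is a component of $\nu$ with weight $w$, then $\nu\ge w\tilde\nu$. So (3) gives, for all $\rho$,
$$\int G_S^2\,d\rho\le4r_1^2\Big(\mathrm{KL}(\rho\|\tilde\nu)+\log\frac1{4w}+\lambda_k\Big).\tag{7}$$

**Step 2: the proximal path concentrates.** Let
$$v_j=\nabla\widehat L_\sigma(\bar p_j)-\nabla L_\sigma(\bar p_j)=-\mathbb E_\xi[G_S(\bar p_j+\xi)\,\xi].$$
Bessel's inequality gives $\|v_j\|^2\le\mathbb E_\xi[G_S(\bar p_j+\xi)^2]$.

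The empirical proximal map in (5) sends $m_j$ to $p_j$, and sends $\bar m_j+\frac a{1-a}v_j$ to $\bar p_j$. It is nonexpansive, so
$$\|m_{j+1}-\bar m_{j+1}\|\le(1-a)\|m_j-\bar m_j\|+a\|v_j\|.$$
Jensen's inequality and (7) with $\rho=\tilde\nu=\nu'$ now yield
$$\|m_k-\bar m_k\|^2\le\int G_S^2\,d\nu'\le4r_1^2\lambda_k.\tag{8}$$

**Step 3: the bias of smoothing.** Fix $x$ and $r\in[0,1]$. Jensen's inequality gives $L(x)\le\mathbb E_\xi L(x+r\xi)$. The function $b(r)=\mathbb E_\xi\widehat L(x+r\xi)$ is convex, so
$$b(r)-b(0)\le r\,b'(1)=r\,\mathbb E_\xi\langle\xi,\nabla\widehat L(x+\xi)\rangle=r\,\mathbb E_\xi\Delta\widehat L(x+\xi).$$
Integrating over $x\sim\rho_k$ gives
$$\int G_S\,d\rho_k\le\int G_S\,d(\rho_k*\mathcal N_r)+rD_k.\tag{9}$$

**Step 4: one bound for each scale.** We claim that, for every $i\ge1$,
$$\int G_S\,d\rho_k\le r_1\Big(2\sqrt{\Lambda_k+3i^2\lambda_k}+D_k/i\Big).\tag{10}$$

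*Case $r_i\le1$.* Compare the product laws $\rho_k\otimes\mathcal N_{r_i}$ and $\mathcal N(m_k,s^2I)\otimes\mathcal N(\bar m_k-m_k,r_i^2I)$, and map each pair to its sum. Data processing, Theorem 2 and (8) give
$$\mathrm{KL}\big(\rho_k*\mathcal N_{r_i}\,\|\,\mathcal N(\bar m_k,(s^2+r_i^2)I)\big)\le\Lambda_k+\frac{\|m_k-\bar m_k\|^2}{2r_i^2}\le\Lambda_k+2i^2\lambda_k .$$
Also $\log(i(i+1)/2)+\lambda_k\le i^2\lambda_k$. So (10) follows from (7) and (9).

*Case $r_i>1$.* Couple $O_0\sim\pi$ optimally with $X_0$, and let $O_{j+1}=(1-a)O_j-a\xi_j$. Then $O_j\sim\pi$ for all $j$. By (4),
$$\|X_{j+1}-O_{j+1}\|^2\le(1-a)\|X_j-O_j\|^2+a\|g_j\|^2 .$$
By (F3), it follows that $\mathrm W_2^2(\rho_k,\pi)\le2\Lambda_k$, and hence $\mathrm{KL}(\rho_k*\mathcal N_1\|\pi*\mathcal N_1)\le\Lambda_k$. Applying (7) and (9) with $r=1$ gives the bound $2r_1\sqrt{\Lambda_k+\lambda_k}+D_k$. This implies (10), because $1<r_1/i$.

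**Step 5: conclusion.** Choose $i=\lfloor\frac12\sqrt{D_k}\,\lambda_k^{-1/4}\rfloor+1$ in (10). Then
$$\int G_S\,d\rho_k\le r_1\Big(2\sqrt{\Lambda_k}+4\lambda_k^{1/4}\sqrt{D_k}+4\sqrt{\lambda_k}\Big).$$
The right-hand side is concave in $(\Lambda_k,D_k,\lambda_k)$. Averaging over $k=N$ therefore gives the same bound with each quantity replaced by its conditional mean given $S$.

By Jensen's inequality, $\bar\lambda=\mathbb E[\lambda_N\mid S]$ satisfies $\mathbb E\,e^{\bar\lambda}\le6$. Markov's inequality proves the first claim. For the second, average over $S$ as well and use $\mathbb E\bar\lambda\le\log6$. Conclude by the Cauchy–Schwarz inequality, since $4+16\sqrt{\log6}+16\log6<64$. ∎

### A.3 Proof of Proposition 4

Condition on $S$. We may assume that $H=\mathrm{KL}(\rho_k\|\pi)$ and $\kappa_k$ are finite. Fix a batch $B$ and write $g=\nabla\widehat L_B$.

Let $\nu$ be the law of $(X,Q)=(X_k,Q_k)$, and let $\nu_0$ be the corresponding law when $X\sim\pi$. Then $\mathrm{KL}(\nu\|\nu_0)=H$. Under $\nu_0$, the law of $X$ given $Q$ is $\mathcal N(aQ/2,\,aI/2)$.

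The shear $(x,y)\mapsto(x-ag(y),y)$ preserves Lebesgue measure. The image $\tilde\nu$ of $\nu$ under this shear therefore satisfies
$$\mathrm{KL}(\tilde\nu\|\nu_0)=H-2\,\mathbb E\langle g(Q),X-aQ/2\rangle+a\,\mathbb E\|g(Q)\|^2.$$
The chain rule and (F3), applied conditionally on $Q$, give $\mathbb E\|\mathbb E[X\mid Q]-aQ/2\|^2\le aH$. Hence
$$\mathrm{KL}(\tilde\nu\|\nu_0)\le\Big(\sqrt H+\sqrt{a\,\mathbb E\|g(Q)\|^2}\Big)^2.$$
The map $(x,y)\mapsto x-ay$ sends $\nu_0$ to $\pi$, and sends $\tilde\nu$ to the law of $X_{k+1}$ given the batch. Data processing and averaging over batches give $\mathrm{KL}(\rho_{k+1}\|\pi)\le(\sqrt H+\sqrt{a\kappa_k})^2$. The result follows by induction. ∎

## Appendix B. Omitted Proofs of Section 4

Our losses have the form $\ell(w,z)=\|w\|^2/2+f(w,z)+\text{const}$. The function $f$ is convex and Lipschitz in $w$, and the constant makes $\ell$ nonnegative.

Let $O_0=X_0$ and $O_{k+1}=(1-a)O_k-a\xi_k$. Then $O_k\sim\pi$ is independent of $S$. If all the $g_j$ were equal to a vector $\theta$, the iterates would be
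$$X_k^\circ=O_k-c_k\theta,\qquad c_k=1-(1-a)^k.$$
For both kinds of time $N$, we have $\mathbb Ec_N\ge1-1/e>0.63$ and $\mathbb E[N+1]\le2n/a$.

We prove estimates for each fixed $k$, outside an event of probability at most $\delta_k$. Here $\delta_k$ is affine and increasing in $k$. The Cauchy–Schwarz inequality bounds the contribution of this event by a multiple of $\sqrt{\delta_k}$. We then average over $k=N$, using
$$\mathbb E\sqrt{\delta_N}\le\bar\delta:=\sqrt{\mathbb E\delta_N}.$$

### B.1 Proof of Theorem 5

**Step 1: the instance.** Let $z$ be uniform on $\{\pm1\}^d$, and let $R=10\sqrt d$. Fix two smooth functions on $\mathbb R_+$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.
- $\omega$ is convex, vanishes on $[0,1]$, satisfies $\omega',\omega''\ge1$ on $[2,3]$, and has $\omega''$ compactly supported.

Define
$$f(w,z)=\sqrt n\,\Big[\chi(\|w\|/R)\,\langle z,w\rangle+C_0\sqrt d\,R\,\omega(\|w\|/R)\Big].$$
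The Hessian of the first term in brackets vanishes outside the shell $2R\le\|w\|\le3R$. Its norm is at most $C_1\sqrt d/R$, where $C_1$ depends only on $\chi$. The second term is convex, with Hessian at least $C_0\sqrt d\,I/(3R)$ on that shell.

Take $C_0=3C_1$. Then $0\preceq\nabla^2f\preceq C\sqrt n\,I$ and $\|\nabla f\|\le b:=C\sqrt{nd}$. The loss is $\Sigma^2$-subgaussian with $\Sigma=3R\sqrt n=30\sqrt{nd}$.

Put $\theta=n^{-1/2}\sum_iz_i$, so that $\mathbb E\|\theta\|^2=d$ and $\|\theta\|\le b$. We have $\widehat L(w)=\langle\theta,w\rangle$ whenever $\|w\|\le R$. Everywhere, $G_S(w)=-\chi(\|w\|/R)\langle\theta,w\rangle$.

**Step 2: the dynamics are nearly linear.** The vectors $X_j^\circ$ and $X_j^\circ+\xi_j$ have independent, centered, $3$-subgaussian coordinates. Each therefore has norm above $R/2$ with probability at most $2^{d/2}e^{-25d/12}\le e^{-d}$.

Let $E_k$ be the number of indices $j\le k$ with $\|X_j^\circ+\xi_j\|>R/2$. On the event $\{2abE_k\le1\}$, we claim that $\|X_j-X_j^\circ\|\le1$ for all $j\le k$. Indeed,
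$$X_j-X_j^\circ=-a\sum_{i<j}(1-a)^{j-1-i}(g_i-\theta).$$
By induction, $g_i=\theta$ at every index not counted by $E_k$. At the remaining indices, $\|g_i-\theta\|\le2b$. This proves the claim.

Set $\delta_k=(2ab(k+1)+2)e^{-d}$. By Markov's inequality, with probability at least $1-\delta_k$ we have
$$\|X_k-X_k^\circ\|\le1,\qquad \|X_k\|<R,\qquad \|Q_k\|<R .$$

**Step 3: conclusion.** It follows that $\kappa^*\le d+b^2\bar\delta$ and $D^*\le Cd\sqrt n\,\bar\delta$.

On the event of Step 2, $|G_S(X_k)+\langle\theta,X_k^\circ\rangle|\le\|\theta\|$. In general this quantity is at most $b(3R+\|X_k^\circ\|)$, whose $\mathrm L^2$ norm is at most $Cd\sqrt n$. Since $-\mathbb E\langle\theta,X_k^\circ\rangle=c_kd$, we get
$$\mathbb E\,G_S(X_N)\ge0.63\,d-\sqrt d-Cd\sqrt n\,\bar\delta .$$
Finally, $\bar\delta^2\le Cn^{3/2}\sqrt d\,e^{-d}$. If $d\ge C\log n$ with $C$ large enough, then $\kappa^*\le d+1$, $D^*\le1$ and
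$$\mathbb E\,G_S(X_N)\ge\frac d2=\frac\Sigma{60}\sqrt{\frac dn}.\qquad∎$$

### B.2 A common construction for Theorems 7 and 8

Let $R=C_2\sqrt{\log(n/a)}$ for a large absolute constant $C_2$, so that in particular $R>4$. Let $q=\lceil e^{R^2/64}\rceil$, and let $z$ be uniform on $\{\pm e_1,\dots,\pm e_q\}$. For a parameter $\tau\in[1/n,R/4]$, set
$$\alpha=\tau ns,\qquad\theta=\frac\alpha n\sum_iz_i,\qquad\text{so that}\quad\mathbb E\|\theta\|^2=n\tau^2s^2\ge\frac a{2n}.$$
For $x\in\mathbb R^q$, define
$$\phi(x,z)=\max\{\langle z,x\rangle,\ \|x\|_\infty-2R\}.$$
This function is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. It lies between $\|x\|_\infty-2R$ and $\|x\|_\infty$. It equals $\langle z,x\rangle$ when $\|x\|_\infty\le R$.

To *mollify* a function means to convolve it with a smooth, even probability density supported in the ball of radius $s$. A mollified convex Lipschitz function is convex and smooth, with bounded Hessian. Lipschitz bounds and bounds on the oscillation in $z$ are preserved.

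Let $\mathcal E_k$ be the event that the samples occupy distinct coordinates, and that $\|O_j\|_\infty\le sR/4$ and $\|\xi_j\|_\infty\le R/4$ for all $j\le k$. A union bound gives
$$\mathbb P(\mathcal E_k^c)\le\frac{n^2}q+4(k+1)q\,e^{-R^2/32}\le\big(n^2+8(k+1)\big)e^{-R^2/64}.$$
On $\mathcal E_k$ we have $\|\theta\|_\infty=\tau s$. Hence, for all $j\le k$,
$$\|X_j^\circ\|_\infty\le sR/2,\qquad\|X_j^\circ+\xi_j\|_\infty\le3R/4.\tag{11}$$

We take $\delta_k=(n^2+9(k+1))e^{-R^2/64}$. Call a term *negligible* if it is at most $\bar\delta$ times a fixed polynomial in $n$, $1/a$ and $R$. Recall that $n/a=e^{R^2/C_2^2}$ and $R\ge C_2\sqrt{\log2}$. So a large enough $C_2$ makes each of the finitely many negligible terms below smaller than $a/(1000n)$. We also use $\mathbb E\|\xi_j\|_\infty^2\le CR^2$.

### B.3 Proof of Theorem 7

Take $\tau=\varepsilon$, and let $f$ be the mollification of $\alpha\phi$. Its oscillation in $z$ is at most $2\alpha R$, so Assumption 1 holds.

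We have $\nabla\widehat L=\theta$ on $\{\|x\|_\infty<R-1\}$. By (11) and induction, on $\mathcal E_k$ we have $X_j=X_j^\circ$ and $g_j=\theta$ for all $j\le k$. In all cases, $\|g_j\|_1\le\alpha$ and $\|\theta\|_1\le\alpha$.

Thus $\kappa^*$ exceeds $n\varepsilon^2s^2$ by at most a negligible term. Since $\mathbb ED_j=\mathbb E\langle\xi_j,g_j-\theta\rangle$, the quantity $D^*$ is negligible. This gives $\kappa^*+3D^*\le2an\varepsilon^2$.

Now use the evaluation loss $\mathbf 1\{\langle z,x\rangle>0\}$. Almost surely no coordinate of $X_k$ vanishes, so its population risk is $1/2$. On $\mathcal E_k$, we have $\langle z_i,X_k\rangle=\langle z_i,O_k\rangle-c_k\varepsilon s$. Its expected empirical risk is therefore at most
$$\mathbb P\big(\mathcal N(0,1)>c_k\varepsilon\big)+\sqrt{\delta_k}\le\tfrac12-0.24\,c_k\varepsilon+\sqrt{\delta_k}.$$
Averaging over $k=N$ gives an expected generalization error of at least $\varepsilon/7$.

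The inequality of Xu and Raginsky then gives $I(S;X_N)\ge2n\varepsilon^2/49\ge n\varepsilon^2/25$. The expected KL divergence to any data-independent prior is at least $I(S;X_N)$. ∎

### B.4 Proof of Theorem 8

**Step 1: the instance.** Take $\tau=\varepsilon R/4$. The parameter is $w=(x,y)\in\mathbb R^q\times\mathbb R^p$, where $p$ is chosen last. The objects $\theta$, $X^\circ_k$ and $\mathcal E_k$ of Appendix B.2 refer to the $x$-component. Set
$$J=\frac{10\alpha R}s=10\tau nR,\qquad\bar s=\frac{s+\sqrt{1+s^2}}2,\qquad\psi(y)=J\Big(\frac{\|y\|}{\sqrt p}-\bar s\Big).$$
Since $s\le1$, we have $\bar s-s=\sqrt{1+s^2}-\bar s>0.2$. Let $f$ be the mollification of
$$\alpha\,\phi(x,z)+\max\{\alpha\,\phi(x/s,z),\ \psi(y)\}.$$
Its oscillation in $z$ is at most $4\alpha R$. By Hoeffding's lemma, Assumption 1 holds with $\Sigma=2\alpha R$. Moreover,
$$\|\nabla_xf\|_1\le2\alpha/s,\qquad\|\nabla_yf\|\le J/\sqrt p.\tag{12}$$

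Consider the open sets
$$\mathcal Q=\{\|x\|_\infty<R-1,\ \ \|y\|>(\bar s+0.1)\sqrt p+1\},$$
$$\mathcal I=\{\|x\|_\infty<s(R-1),\ \ \|y\|<(\bar s-0.1)\sqrt p-1\}.$$
Within distance $s$ of $\mathcal Q$, we have $\psi(y)\ge\alpha R/s\ge\alpha\phi(x/s,z)$. Within distance $s$ of $\mathcal I$, we have $\psi(y)\le-\alpha R\le\alpha\phi(x/s,z)=\alpha\langle z,x\rangle/s$. In both cases $\phi(x,z)=\langle z,x\rangle$. Consequently,
$$\nabla_x\widehat L=\theta\ \text{ on }\mathcal Q,\qquad G_S(x,y)=-(1+1/s)\langle\theta,x\rangle\ \text{ on }\mathcal I.\tag{13}$$

**Step 2: queries lie in $\mathcal Q$ and iterates lie in $\mathcal I$.** By (4) and (12), the $y$-component of $X_j$ is always within $J/\sqrt p$ of $O_j^y$. For every $j$,
$$O_j^y\sim\mathcal N(0,s^2I_p),\qquad O_j^y+\xi_j^y\sim\mathcal N(0,(1+s^2)I_p).$$
By the law of large numbers, we can choose $p$ so large that, for each $j$, the following holds with probability at least $1-e^{-R^2/64}$. The iterate $X_j$ satisfies the condition on $y$ in $\mathcal I$, and the query $Q_j$ satisfies the condition on $y$ in $\mathcal Q$. We also require $J^2/p\le a/(1000n)$.

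Intersect these events for $j\le k$ with $\mathcal E_k$. The intersection has probability at least $1-\delta_k$. On it, (11), (13) and induction show that, for all $j\le k$,
$$X_j^x=X_j^\circ,\qquad X_j\in\mathcal I,\qquad Q_j\in\mathcal Q .$$

**Step 3: conclusion.** By (12) and (13), $\kappa^*$ exceeds $n\tau^2s^2+J^2/p$ by at most a negligible term. Thus
$$\kappa^*\le2n\tau^2s^2\le C\varepsilon^2an\log(n/a).$$

For the Laplacian, write
$$\mathbb ED_j=\mathbb E\langle\xi_j^x,g_j^x-\theta\rangle+\mathbb E\langle\xi_j^y,g_j^y\rangle.$$
The first term contributes a negligible amount, and the second is at most $J$ by (12). Hence $D^*\le2J\le C\varepsilon n\log(n/a)$.

Finally, on the event of Step 2, $G_S(X_k)$ equals $-(1+1/s)\langle\theta,X_k^\circ\rangle$. The latter variable has mean
$$(1+1/s)\,c_k\,n\tau^2s^2\ge c_k\alpha\tau .$$
Off that event we use $|G_S|\le4\alpha R$ and $|\langle\theta,X_k^\circ\rangle|\le\alpha(\|O_k^x\|_\infty+\alpha)$, so the resulting error is negligible. Since $\alpha\tau\ge a/(2n)$, averaging over $k=N$ gives
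$$\mathbb E\,G_S(X_N)\ge\frac{\alpha\tau}2=\frac{\varepsilon\Sigma}{16}.\qquad∎$$
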